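# A shared learned covariance makes annealing polynomially slow: lower bounds for variational inference on Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fogliani, Loureiro and Gabrié predict that an isotropic Gaussian mixture avoids mode collapse after an annealing time logarithmic in the dimension $d$. We show that this fails once the components learn a shared covariance matrix. We study the exact gradient flow with fixed equal weights and unconstrained, randomly initialized means. For two components and an unbalanced, sufficiently separated bimodal target, every schedule of duration $o(d)$ ends in permanent collapse with high probability. For exponential schedules, the threshold between collapse and recovery is $d^{\nu}$. The exponent depends on the initial temperature and, in the limit of large separation, ranges over $(1,3/2)$. The isotropic model, started hot enough, provably succeeds in time $O(\log d)$. For any fixed number of components and any fixed unit-covariance mixture target, separating the modes takes time $\Omega(\sqrt d)$ under every schedule.

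## 1 Introduction

Variational inference (VI) fits a tractable distribution $q$, the *student*, to a target $\pi$ by descending the divergence $\mathcal D_{\rm KL}(q\|\pi)$. When $\pi$ is multimodal, the descent often settles on a single mode. A common remedy is annealing: the student is trained on $\pi^{1/T}$ while the temperature $T$ is lowered to $1$.

Fogliani, Loureiro and Gabrié (2026), hereafter FLG, analyze this remedy when target and student are mixtures of two isotropic Gaussians. They find that, at high temperature, the difference of the student means is linearly unstable along the axis joining the modes. This leads them to estimate the collapse probability by $\operatorname{erf}(\epsilon\sqrt d\,e^{-I})$. Here $\epsilon$ measures the imbalance of the target, and $I$ grows linearly with the annealing time. Two design rules follow. A time of order $\log d$ suffices, and once the initial temperature is high, only the cooling rate matters. Their experiments with normalizing flows suggest that the second rule extends to richer students.

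We ask how far these conclusions can be extended. Both fail for one of the simplest richer families, in which the common covariance $\sigma^2I_d$ is replaced by a trained matrix $\Sigma$. Throughout, the weights are fixed and equal, the gradient flow is exact, and the means are unconstrained. Our **main contributions** are:

- **A lower bound for every schedule.** Take two components and an unbalanced, sufficiently separated bimodal target. With probability at least $1-4e^{-cd/t_0}$, all schedules of duration $t_0$ collapse permanently (Theorem 1). This includes non-monotone and adaptive schedules.
- **The exact exponent for exponential schedules.** In the same setting, the threshold duration is $d^\nu$, with $\nu\in(1,3/2)$ determined by the initial temperature (Theorem 2). At a fixed cooling rate, a hotter start can turn recovery into collapse. For comparison, we prove that the isotropic student, started hot enough, succeeds in time $O(\log d)$ (Proposition 2).
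- **More components and more modes.** With $N$ components and a unit-covariance mixture target whose means span $k$ dimensions, no schedule separates the modes before a time of order $\sqrt{d/(Nk)}$ (Theorem 3). No assumption on weights or separation is needed.

**Related works.** The closest work is FLG, which builds on the summary statistics of Soletskyi et al. (2024). Our dynamics is the shared-covariance version of the Gaussian particle flow of Lambert et al. (2022). Isotropic versions are studied by Huix et al. (2024) and Petit-Talamon et al. (2025). Chehab et al. (2025) prove lower bounds for tempered Langevin dynamics, where the obstacle is the distance between modes. Here that distance is fixed and the dimension grows.

Several ingredients are known in other settings. Splitting through a linear instability is the basis of deterministic annealing (Rose et al., 1990). That a variance can imitate a small splitting of the means is the *weak identifiability* of location-scale mixtures (Ho and Nguyen, 2016). Dwivedi et al. (2020) show that it gives over-specified univariate EM a contraction factor $1-\Theta(\theta^6)$. The $t^{-1/6}$ decay below is the analogue for VI. Polynomial escape times from degenerate saddles are the subject of the information exponent of Ben Arous et al. (2021). Expressing entropy derivatives through estimation errors goes back to Guo et al. (2005). What we add is control that is uniform over all schedules, the permanence of the collapse, and the temperature-dependent exponent.

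## 2 Setup and a preliminary computation

### 2.1 Annealed VI with a shared covariance

The *bimodal target* is $\pi=w_*\mathcal N(\mu_*,I_d)+(1-w_*)\mathcal N(-\mu_*,I_d)$, with $\mu_*=Re$, $|e|=1$ and $d\ge2$. It has the form
$$\pi(x)\propto\exp\big(-|x|^2/2+h(x)\big),\tag{2.1}$$
where $h(x)=\log\cosh(R\,e\cdot x+\ell)$ and $\ell=\frac12\log\frac{w_*}{1-w_*}$. We often view this $h$ as a function of the single variable $e\cdot x$.

A *general target* is a density (2.1) in which $h$ is smooth, has bounded derivatives of all positive orders, satisfies $|\nabla h|\le R$, and depends only on the projection of $x$ onto a $k$-dimensional subspace $\mathcal E$. Every finite mixture of unit-covariance Gaussians with means in $\mathcal E$ of norm at most $R$ is a general target.

The student and its free energy are
$$q=\frac1N\sum_{j=1}^N\mathcal N(\mu_j,\Sigma),\qquad \mathcal L=\mathbb E_q[T\log q-\log\pi].$$
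The parameters follow
$$\dot\mu_j=-N\nabla_{\mu_j}\mathcal L,\qquad \dot\Sigma=-2\big(\nabla_\Sigma\mathcal L\,\Sigma+\Sigma\,\nabla_\Sigma\mathcal L\big).\tag{2.2}$$
The second equation is ordinary gradient flow on a square matrix $A$ with $\Sigma=AA^\top$.

A *schedule* is any piecewise continuous function $T(t)\ge1$. It has *duration* $t_0\ge1$ if $T=1$ on $[t_0,\infty)$. As in FLG, the initial means are independent and uniform on the sphere of radius $R$, and $\Sigma(0)=T_0I_d$ with $T_0=T(0)$. The *exponential schedule* is $T(t)=\max(T_0^{1-t/t_0},1)$.

The *isotropic student* uses the same equation for the means, with $\Sigma=\sigma^2I_d$ and
$$\dot\sigma=T/\sigma-\sigma,\qquad\sigma(0)^2=T_0.\tag{2.3}$$
This is FLG's high-dimensional variance equation, with time running twice as fast. Note that $\sigma\ge1$. FLG also keep the means on the sphere, as a simplification. We drop that constraint for both students.

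For $N=2$ and the bimodal target, we distinguish two outcomes.

- The flow **collapses** if, as $t\to\infty$, $q_t$ converges to a single Gaussian within total variation $1/100$ of $\mathcal N(\mu_*,I_d)$.
- It **recovers both modes** if, for all $t\ge t_0$, one overlap $\mu_j\cdot\mu_*/R^2$ is at least $1/2$, the other is at most $-1/2$, and $e^\top\Sigma e\le R^2/100$.

We write $\xi$ for a standard Gaussian, and $\varphi,\Phi$ for the standard normal density and distribution function. Positive constants $c,K$ may change from line to line. They never depend on $d$ or $t_0$.

### 2.2 A preliminary computation

The mechanism is visible in dimension one. Let $X=m+uL+s\xi$, with $L=\pm1$ a fair sign. Put $H=\mathbb Eh''(X)$ and $M=\mathbb E\operatorname{Var}(L|X)$. Then (2.2) gives
$$\dot u=\Big(H-1+\frac{TM}{s^2}\Big)u+O(u^3),\qquad \dot s=\Big(H-1+\frac{T}{s^2}-\frac{TMu^2}{s^4}\Big)s .$$
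If $s^2=T$ is imposed, a small $u$ grows at rate $H>0$. This is the instability found by FLG. If $s$ is trained, $H$ cancels from the ratio $y=u/s$:
$$\dot y=-\frac T{s^2}\big(1-(1+y^2)M\big)\,y+O(y^3).$$
The best linear estimator of $L$ has error $1/(1+y^2)\ge M$. The first term therefore never increases $|y|$, at any temperature. The force that split the isotropic student now only widens it.

## 3 Analysis

### 3.1 Summary statistics

Write $X\sim q$ as $X=\bar\mu+VL+\Sigma^{1/2}\xi$. The label $L\in\mathbb R^{N-1}$ is uniform on the vertices of a regular simplex, with $\mathbb EL=0$, $\mathbb ELL^\top=I$ and $|L|^2=N-1$. Define
$$C=\Sigma+VV^\top,\qquad G=V^\top C^{-1}V,\qquad M=\mathbb E\operatorname{Cov}(L|X),\qquad \Delta=(I-G)^{-1}(I-G-M).$$
Since $I-G$ is the error covariance of the best linear estimator of $L$, we have $I-G-M\succeq0$.

Split $V$ and $C$ into blocks, with index $1$ for $\mathcal E$ and index $2$ for $\mathcal E^\perp$. With $\|\cdot\|$ the Frobenius norm, set
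$$\alpha=\|C_{11}^{-1/2}V_1\|,\qquad\varrho=\|C_{11}^{-1/2}C_{12}C_{22}^{-1/2}\|,\qquad\Psi=-\log\det(I-G).$$
Thus $\alpha$ measures how far apart the components are within $\mathcal E$, relative to the width of the student. Initially,
$$\varrho(0)\le\alpha(0)\le\|V_1(0)\|,\qquad\Psi(0)=\log\det\big(I+V^\top V/T_0\big)\le R^2.\tag{3.1}$$

The following deterministic estimate, proved in Appendix A, underlies all our lower bounds.

**Proposition 1.** *There are $c,K>0$, depending only on $R$, such that the following holds for every general target, every $N\ge2$, every schedule and all initial means of norm at most $R$. Suppose that $\Psi\le R^2$ and $\alpha+\varrho\le\varepsilon\le c$ at time $t'$. Then $\alpha+\varrho\le K\varepsilon\le1/2$ at all $t\ge t'$ such that*
$$\int_{t'}^t\frac{ds}{\sigma(s)}\le\frac c{\sqrt N\,\varepsilon}.$$
*For $N=2$, the right side can be replaced by $c/\varepsilon^2$.*

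For $N=2$ and the bimodal target, the dynamics reduces exactly, at every $d$, to the plane spanned by $e$ and $e'=V_2(0)/|V_2(0)|$. Let $p,r$ be the standard deviations of $e\cdot X$ and $e'\cdot X$. Let $a,b$ be their correlations with $L$, and $\rho$ their correlation with each other. Then $\alpha=|a|$, $\varrho=|\rho|$, and
$$e\cdot X=m+p\zeta,\qquad m=e\cdot\bar\mu,\qquad \zeta=aL+\sqrt{1-a^2}\,\xi .$$
Evaluating derivatives of $h$ at $m+p\zeta$, put
$$\Lambda_1=\frac T{p^2},\quad\Lambda_2=\frac T{r^2},\quad H=\mathbb Eh'',\quad n=\frac{\mathbb E[Lh']}p-aH,\quad\tilde a=\frac{a-\rho b}{1-\rho^2},\quad\tilde b=\frac{b-\rho a}{1-\rho^2}.$$
Appendix A.3 shows that $r^2=\sigma^2+e^{-2t}|V_2(0)|^2$ and
$$\begin{aligned}
\dot m&=-m+\mathbb Eh',\qquad\qquad \dot p=-p+T/p+\mathbb E[\zeta h'],\\
\dot a&=-\Lambda_1\big[\Delta a+(1-\Delta)\rho\tilde b\big]+n(1-a^2),\\
\dot b&=-\Lambda_2\big[\Delta b+(1-\Delta)\rho\tilde a\big],\\
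\dot\rho&=-(\Lambda_1+\Lambda_2)\rho+n(b-a\rho).
\end{aligned}\tag{3.2}$$
Here $G=a^2+(1-\rho^2)\tilde b^2$, $\Delta=\Delta(G)\asymp G^3$ and $n=O(a^3)$.

### 3.2 A lower bound for every schedule

**Theorem 1.** *Let $N=2$, and take the bimodal target with $w_*\in(1/2,1)$ and $R\ge R_0(w_*)$. There is $c=c(R,w_*)>0$ such that, for all $d\ge2$ and $t_0\ge1$, with probability at least*
$$1-4\exp(-cd/t_0)$$
*over the initial means, the flow (2.2) collapses under every schedule of duration $t_0$.*

The proof is in Appendix B. A single event works for all schedules, so the schedule may depend on the initialization and on the trajectory. In particular, the theorem covers rules based on the effective sample size.

### 3.3 Mode collapse probability for the exponential schedule

Fix $\lambda>0$ and let $T_0=\lambda R^2$. For large $R$, a single Gaussian at temperature $T_0$ has a stable equilibrium that straddles both modes (Appendix C.2). Its mean $m_0$ and standard deviation $p_0$ along $e$ solve
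$$m_0=\mathbb Eh'(m_0+p_0\xi),\qquad T_0/p_0^2=1-\mathbb Eh''(m_0+p_0\xi).$$
Define
$$\chi=\frac{T_0}{p_0^2}\in(0,1),\qquad\nu=\frac3{3-\chi}\in\Big(1,\frac32\Big).$$

**Theorem 2.** *Let $N=2$, and take the bimodal target with $w_*\in(1/2,1)$ and $R\ge R_0(w_*,\lambda)$. Run (2.2) with the exponential schedule from $T_0=\lambda R^2$, and let $d\to\infty$ with $t_0=t_0(d)$.*

1. *If $t_0/d^\nu\to0$, the flow collapses with probability tending to $1$.*
2. *If $t_0/d^\nu\to\infty$, it recovers both modes with probability tending to $1$.*

*Moreover,*
$$\lim_{R\to\infty}\nu=\frac32\cdot\frac{1+\sqrt{1+2\pi\lambda}}{2+\sqrt{1+2\pi\lambda}}.\tag{3.3}$$

Appendix C proves this by making the following picture rigorous. The initial separation lies almost entirely along the irrelevant direction $e'$, where it decays as $b\asymp t^{-1/6}$. The same force shrinks the useful separation $a$ at $\chi$ times the rate, so $a\asymp d^{-1/2}t^{-\chi/6}$. The cubic term takes over when $\int a^2dt\asymp1$, that is, at $t\asymp d^\nu$.

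The limit (3.3) increases from $1$ to $3/2$ as $\lambda$ runs over $(0,\infty)$. It is about $1.35$ at the ratio $\lambda=10$ used by FLG. Two consequences follow.

First, the exponent $1$ in Theorem 1 is the best that holds for all large $R$.

Second, the cooling rate $\log(T_0)/t_0$ does not determine the outcome. Take $\lambda<\lambda'$, $R$ large, and a common rate $d^{-s}$ with $s$ between the two exponents. The colder start recovers both modes, while the hotter start collapses.

The slowdown comes from the covariance, and not from freeing the means. Indeed, FLG's prediction holds for the unconstrained isotropic student (Appendix D).

**Proposition 2.** *In the setting of Theorem 2 with $\lambda\ge1$, there is $K$ such that the isotropic student recovers both modes with probability tending to $1$ whenever $t_0\ge K\log d$.*

## 4 More components and more modes

A polynomial lower bound persists with more components, and it needs no assumption on separation.

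**Theorem 3.** *Take a general target, $N\ge2$ and $\delta\in(0,1)$, and put $\varepsilon=\sqrt{k/(\delta d)}$. There are $c,K>0$, depending only on $R$, such that the following holds for (2.2) with probability at least $1-\delta$. Under every schedule and for all $t\le c/(\sqrt N\varepsilon)$, the marginal of $q_t$ on $\mathcal E$ is within total variation $K\varepsilon$ of a single Gaussian. For $N=2$, this holds for all $t\le c/\varepsilon^2$.*

The proof is in Appendix A.2. Both targets used by FLG, the bimodal one with $R=3$ and the five-mode one, are general targets.

**Remark 1.** Take $N=2$, $w_*=1/2$ and $\mu_2(0)=-\mu_1(0)$. Give each component its own covariance, as in Lambert et al. (2022). The symmetry $x\mapsto-x$ keeps the two covariances equal, and the flow coincides with (2.2). Proposition 1 therefore applies to that algorithm from this initialization.

## 5 Conclusion

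Logarithmic annealing times rely on the student being unable to widen along the axis of the modes. With a trained shared covariance, every schedule needs polynomial time. For exponential schedules, the exponent remembers the initial temperature. In this model, keeping the covariance isotropic during annealing shortens the required time from polynomial to logarithmic.

Our results have several limits. Theorems 1 and 2 require $R$ above a threshold that we have not computed. We do not know whether $\sqrt d$ is optimal for $N\ge3$. We make no claim about means constrained to a sphere, separate covariances from independent starts, noisy gradients or normalizing flows.

## Appendix A. Gradient flow dynamics and slow separation

Differential inequalities for norms and eigenvalues are meant almost everywhere.

### A.1 Moment equations

Let $\psi=T\log q-\log\pi$. Then $N\nabla_{\mu_j}\mathcal L$ is the mean of $\nabla\psi$ under component $j$, and $2\nabla_\Sigma\mathcal L=\mathbb E\nabla^2\psi(X)$. From $\nabla\log q(X)=-\Sigma^{-1}(X-\bar\mu-V\,\mathbb E[L|X])$ we get
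$$\mathbb E[\nabla\log q\;L^\top]=-\Sigma^{-1}VM,\qquad\mathbb E\nabla^2\log q=-\Sigma^{-1}+\Sigma^{-1}VMV^\top\Sigma^{-1}.$$
Put $H=\mathbb E\nabla^2h(X)$ and $F=\mathbb E[\nabla h(X)L^\top]-HV$. Then $\dot{\bar\mu}=-\bar\mu+\mathbb E\nabla h$, and
$$\begin{aligned}
\dot V&=(H-I)V+F+T\Sigma^{-1}VM,\\
\dot\Sigma&=(H-I)\Sigma+\Sigma(H-I)+2TI-T\big(\Sigma^{-1}VMV^\top+VMV^\top\Sigma^{-1}\big).
\end{aligned}\tag{A.1}$$
Since $\Sigma^{-1}V=C^{-1}V(I-G)^{-1}$, this becomes
$$\begin{aligned}
\dot V&=(H-I)V+F+TC^{-1}V(I-\Delta),\\
\dot C&=(H-I)C+C(H-I)+2TI+FV^\top+VF^\top.
\end{aligned}\tag{A.2}$$
Only the $\mathcal E$-blocks of $H$ and $F$ are nonzero, and we use the same letters for these blocks.

**Lemma 1.** *For every unit vector $x$, the width $s=\sqrt{x^\top Cx}$ satisfies $|s-\sigma|\le R$ and $\sigma/(1+R)^2\le s\le(1+R)\sigma$.*

*Proof.* Gaussian integration by parts gives $HC+FV^\top=\mathbb E[\nabla h(X)(X-\bar\mu)^\top]$. Hence $|\dot s+s-T/s|\le R$. Comparison with (2.3) shows that the inequality $|s-\sigma|\le R$, true initially, is preserved. Because $T\ge1$, so is $s\ge1/(1+R)$. Together with $\sigma\ge1$, these give the remaining bounds. ∎

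Also $|\bar\mu|\le R$, and $\frac d{dt}\log\det\Sigma=2\operatorname{tr}(H-I)+2T\,\mathbb E|\nabla\log q|^2$ is bounded below. The flow therefore exists for all time.

**Lemma 2.** *If $\alpha\le1/2$, then $\|F\|\le KR\sqrt N\alpha^2$. If also $N=2$, then $\|F\|\le KR\alpha^3$. Here $K$ is absolute.*

*Proof.* For $y\in\mathcal E$, let $g(y)=\mathbb E\nabla h(\bar\mu+\Sigma_{11}^{1/2}(y+\xi))$, with $\xi$ standard on $\mathcal E$. Differentiating the Gaussian density shows that the first three derivatives of $g$ have operator norm at most $KR$.

Let $Y=\Sigma_{11}^{-1/2}V_1$. Since $\Sigma_{11}\succeq(1-\alpha^2)C_{11}$, we have $\|Y\|\le2\alpha$. Moreover,
$$F=\mathbb E\big[g(YL)L^\top-Dg(YL)Y\big].$$
The affine part of $g$ at $0$ contributes nothing. For the remainder $\tilde g$, Bessel's inequality gives
$$\|\mathbb E\,\tilde g(YL)L^\top\|\le KR\,(\mathbb E|YL|^4)^{1/2}\le KR\sqrt N\|Y\|^2,$$
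and $\|\mathbb E\,D\tilde g(YL)Y\|\le KR\|Y\|^2$. For $N=2$ the law of $L$ is symmetric, so the quadratic part of $g$ contributes nothing either. ∎

### A.2 Proofs of Proposition 1 and Theorem 3

*Moving frames.* We remove $H$ by a change of variables. Starting from $B_j=C_{jj}^{1/2}$, solve
$$\dot B_1=\big(H-I+(TI+FV_1^\top)C_{11}^{-1}\big)B_1,\qquad\dot B_2=(TC_{22}^{-1}-I)B_2 .$$
By (A.2), $B_jB_j^\top$ and $C_{jj}$ solve the same linear equation, so they remain equal. Define
$$Y_j=B_j^{-1}V_j,\qquad Z=B_1^{-1}C_{12}B_2^{-\top},\qquad\Lambda_j=T(B_j^\top B_j)^{-1},\qquad n=B_1^{-1}F,$$
and $\Omega=(I-Z^\top Z)^{-1}(Y_2-Z^\top Y_1)$. Then $\|Y_1\|=\alpha$, $\|Z\|=\varrho$ and $\|Y_2\|_{\rm op}\le1$.

The two blocks of $W=C^{-1}V$ are $B_1^{-\top}(Y_1-Z\Omega)$ and $B_2^{-\top}\Omega$. Substituting in (A.2) yields
$$\begin{aligned}
\dot Y_1&=-\Lambda_1\big[Y_1\Delta+Z\Omega(I-\Delta)\big]+n(I-Y_1^\top Y_1),\\
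\dot Y_2&=\Lambda_2\big[\Omega(I-\Delta)-Y_2\big],\\
\dot Z&=-\Lambda_1Z-Z\Lambda_2+n(Y_2^\top-Y_1^\top Z),\\
\dot G&=2\operatorname{sym}\big[W^\top F(I-G)-TW^\top W\Delta\big],
\end{aligned}\tag{A.3}$$
where $\operatorname{sym}A=(A+A^\top)/2$.

*The entropy term.* For $N\ge3$ the matrix $\Delta$ need not be symmetric, so $-\Lambda_1Y_1\Delta$ might increase $\alpha$. We show that any such increase is paid for by a decrease of $\Psi$. Let
$$D=(I-G)^{-1}(I-G-M)(I-G)^{-1}\succeq0,\qquad J=\operatorname{tr}(GD)\ge0 .$$
Then $\Delta=D(I-G)$. Completing the square and using $G^2\preceq G$,
$$x^\top\Delta x\ge-\tfrac14x^\top GDGx\ge-\tfrac14J|x|^2 .$$
Applying this to the rows of $\Lambda_1^{1/2}Y_1$ gives
$$-\operatorname{tr}(Y_1^\top\Lambda_1Y_1\Delta)\le\tfrac14\|\Lambda_1\|_{\rm op}J\alpha^2 .$$
On the other hand, $W^\top W\succeq G/\|C\|_{\rm op}$, so
$$\dot\Psi=2\operatorname{tr}\big((Y_1-Z\Omega)^\top n\big)-2T\operatorname{tr}(W^\top WD)\le2\|Y_1-Z\Omega\|\,\|n\|-\frac{2TJ}{\|C\|_{\rm op}}.$$

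*Bootstrap.* Work as long as $\alpha+\varrho\le1/2$ and $\Psi\le R^2+1$. Then $\|\Omega\|_{\rm op}\le2$ and $\|I-\Delta\|_{\rm op}=\|(I-G)^{-1}M\|_{\rm op}\le e^\Psi$. By Lemma 1, the eigenvalues of $\Lambda_j$ are comparable to $\theta=T/\sigma^2$. Hence, for some $K_1=K_1(R)\ge1$,
$$\dot\alpha\le K_1\theta(J\alpha+\varrho)+\|n\|,\qquad\dot\varrho\le-\frac{\theta\varrho}{K_1}+2\|n\|,\qquad\dot\Psi\le-\frac{\theta J}{K_1}+2\|n\| .$$
In the following combination, the terms containing $\theta$ have a nonpositive sum:
$$\frac d{dt}\Big[(\alpha+K_1^2\varrho)\,e^{K_1^2\Psi}\Big]\le K\|n\| .$$
With $S(t)=\int_{t'}^t\|n\|$, we obtain $\alpha+\varrho\le K(\varepsilon+S)$ and $\Psi\le R^2+2S$.

While $S\le\varepsilon$, Lemmas 1 and 2 give $\|n\|\le K\sqrt N\varepsilon^2/\sigma$, and $\|n\|\le K\varepsilon^3/\sigma$ if $N=2$. On the time range of Proposition 1 this gives $S\le Kc\,\varepsilon$. For small $c$, all the bootstrap conditions hold strictly. This proves Proposition 1. ∎

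*Proof of Theorem 3.* We have $\mathbb E\|V_1(0)\|^2\le R^2k/d$. By Markov's inequality and (3.1), $\alpha(0)+\varrho(0)\le2R\varepsilon$ with probability at least $1-\delta$. If $2R\varepsilon$ exceeds the constant $c$ of Proposition 1, the claim is trivial for large $K$. Otherwise $\alpha\le K\varepsilon$ on the stated range, because $\sigma\ge1$. In the notation of Lemma 2, the marginal on $\mathcal E$ is within total variation $\mathbb E|YL|/\sqrt{2\pi}\le\alpha$ of the Gaussian with the same mean and covariance $\Sigma_{11}$. ∎

### A.3 Two components and the bimodal target

The equations for $(m,V,\Sigma)$ are closed. They and their initial data are invariant under orthogonal maps fixing $e$ and $e'$. So $q_t$ is the product of a mixture on the plane, which follows (2.2) with $d=2$, and a Gaussian of covariance $\sigma^2I$ on its complement. By (A.2), $C_{22}=\sigma^2I+e^{-2t}V_2(0)V_2(0)^\top$.

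On the plane, $(B_1,B_2,Y_1,Y_2,Z,\Omega)=(p,r,a,b,\rho,\tilde b)$. Using $\tilde a=a-\rho\tilde b$, $\tilde b=b-\rho\tilde a$ and $\mathbb E[\zeta h']=p(H+na)$, we obtain (3.2), together with
$$\dot G=2n\tilde a(1-G)-2\Delta(\Lambda_1\tilde a^2+\Lambda_2\tilde b^2).\tag{A.4}$$
The equations for $m$ and $p$ are even in $a$, while $n$ is odd. Taylor expansion gives, locally uniformly in $(m,p)$,
$$n=-\tfrac13p^2\,\mathbb Eh^{(4)}(m+p\xi)\,a^3+O(a^5).\tag{A.5}$$

**Lemma 3.** *For $N=2$, $\Delta$ is a function of $G$ alone, smooth on $(0,1)$. For absolute constants,*
$$cG^3\le\Delta\le K_0G^3,\qquad\Delta<1,\qquad\gamma M\le1-c_0,$$
*where $\gamma=V^\top\Sigma^{-1}V=G/(1-G)$.*

*Proof.* The statistic $U=V^\top\Sigma^{-1}(X-\bar\mu)=\gamma L+\sqrt\gamma\,\xi$ satisfies $\mathbb E[L|X]=\tanh U$. Hence $M>0$, and
$$1-G-M=\min_{z\in\mathbb R}\mathbb E(\tanh U-zU)^2$$
is smooth and positive for $\gamma>0$. As $\gamma\to0$, the expansion $\tanh U=U-U^3/3+O(U^5)$ shows that it is asymptotic to $\frac23\gamma^3$. As $\gamma\to\infty$, we have $M\le4\Phi(-\sqrt\gamma)$, so $\Delta=1-(1+\gamma)M\to1$. This gives the bounds on $\Delta$. Finally, $\gamma M=G(1-\Delta)$. ∎

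## Appendix B. Permanent collapse

At $a=0$ and $T=1$, the equations for $(m,p)$ are the gradient flow of
$$f(m,p)=\tfrac12(m^2+p^2)-\mathbb Eh(m+p\xi)-\log p .$$
This flow leaves invariant the rectangle $\mathcal K=[-\ell/R,R]\times[(1+R)^{-1},R+2]$. In particular, $\mathcal K$ contains a critical point.

**Lemma 4.** *Fix $\ell>0$. For large $R$, $f$ has exactly one critical point $(m_\infty,p_\infty)$ in $\mathcal K$. It is a nondegenerate minimum, $p_\infty\ge1$, and $\mathbb Eh^{(4)}(m_\infty+p_\infty\xi)>0$. As $R\to\infty$, $m_\infty-R\to0$ and $p_\infty\to1$.*

*Proof.* Let $\Theta$ be independent of $\xi$, with density $\frac12\operatorname{sech}^2$, so that $\mathbb P(|\Theta|>x)\le2e^{-2x}$. At a critical point, put $z=(m+\ell/R)/p\ge0$ and
$$g(x)=\mathbb E\tanh\big(Rp(x+\xi)\big)=2\,\mathbb P\big(\xi+\Theta/(Rp)\le x\big)-1 .$$
The critical point equations are $pz-\ell/R=Rg(z)$ and $p-1/p=Rg'(z)$. They imply $p\ge1$ and
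$$R\big(g(z)-zg'(z)\big)=z/p-\ell/R.\tag{B.1}$$

The density $g'/2$ is symmetric and log-concave, so $g''\le0$ on $[0,\infty)$. As $R\to\infty$, this density converges to $\varphi$ with all derivatives, uniformly in $p\ge1$. Thus, for an absolute $c_1>0$,
$$g(z)-zg'(z)=-\int_0^zxg''(x)\,dx\ge c_1\min(z,1)^3,\qquad g'\ge c_1\ \text{on }[0,1].$$

If $z\le1$, then $p\ge c_1R$, and (B.1) gives $c_1Rz^3+\ell/R\le z/(c_1R)$. This forces $c_1\ell\le z\le1/(c_1R)$, which is impossible for large $R$. So $z>1$, and (B.1) gives $z\ge c_1R$. Then $Rg'(z)\to0$ and $R(1-g(z))\to0$, so $(m-R,p-1)\to0$.

On the disc of radius $1/2$ around $(R,1)$, we have $\mathbb E[(1+\xi^2)h''(m+p\xi)]\to0$ uniformly. So $f$ is strongly convex there, which gives uniqueness and nondegeneracy.

Finally, $\mathbb Eh^{(4)}=2Rp^{-3}\,\mathbb E\varphi''(z+\Theta/(Rp))$, with $z=(1+o(1))R$. The function $\varphi''$ is negative only on $(-1,1)$. The negative part of the last expectation is therefore at most $e^{-(2+o(1))R^2}$, while its positive part is at least $e^{-(1/2+o(1))R^2}$. ∎

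**Lemma 5.** *For large $R$ there is $\eta_0=\eta_0(R,w_*)>0$ with the following property. Suppose that the schedule has duration $t_0$ and that $m(0)>-\ell/R$. If $\Psi\le R^2$ and $|a|+|\rho|\le\eta_0/\sqrt{t_0}$ at some time $t'\le t_0$, then the flow collapses.*

*Proof.* At $m=-\ell/R$, the symmetry of $\zeta$ gives $\mathbb Eh'=0$, so $\dot m>0$. Hence $m>-\ell/R$ at all times.

Let $t_1$ be the first time in $[t_0,\infty)$ at which $\sigma\le2$. Since $\sigma^2-1$ decays as $e^{-2t}$ after $t_0$, we have $\int_0^{t_1}ds/\sigma\le t_0+1$. By Lemma 1, $(m,p)\in\mathcal K$ at time $t_1$.

Choose a small disc $\mathcal B$ centered at $(m_\infty,p_\infty)$ on which $f$ is strongly convex, $p\ge0.9$ and $\mathbb Eh^{(4)}(m+p\xi)\ge c$. By Lemma 4 and compactness, there is a time $\tau$ by which the gradient flow of $f$ carries all of $\mathcal K$ into the concentric disc of half the radius. Enlarge $\tau$ so that $r^2\le1.2$ for $t\ge t_1+\tau$. Neither choice depends on the schedule.

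For small $\eta_0$, Proposition 1 gives $|a|+|\rho|\le K\eta_0$ on $[t',t_1+\tau]$. After $t_0$, the vector field of $(m,p)$ is $-\nabla f+O(a^2)$. So $(m,p)\in\mathcal B$ at time $t_1+\tau$, and it stays there as long as $a$ is small.

In $\mathcal B$, (A.5) shows that $n$ and $a$ have opposite signs, with $|n|\ge c|a|^3$. Also $\Lambda_2\ge\frac23\Lambda_1$. Since $G<1$, we have $|\tilde b|\le(1-\rho^2)^{-1/2}$ and $|b-a\rho|\le1$. Thus (3.2) gives
$$\frac d{dt}\Big(|a|+\tfrac34|\rho|\Big)\le\Lambda_1\Big(|\tilde b|-\tfrac54\Big)|\rho|-\Big(\tfrac14-a^2\Big)|n|\le-c\big(|\rho|+|a|^3\big).$$
So $a$ and $\rho$ stay small forever and tend to $0$. Strong convexity then gives $(m,p)\to(m_\infty,p_\infty)$.

By (A.4), $\dot G\le-cG^4+o(1)$, so $G\to0$ and $V\to0$. The part of $\bar\mu$ orthogonal to $e$ decays as $e^{-t}$, and $C_{22}\to I$. Hence
$$q_t\to\mathcal N\big(m_\infty e,\ I+(p_\infty^2-1)ee^\top\big).$$
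By Lemma 4, this limit is within total variation $1/100$ of $\mathcal N(\mu_*,I)$ for large $R$. ∎

*Proof of Theorem 1.* We may assume $\eta_0<\ell/R$. By (3.1), Lemma 5 applies with $t'=0$ whenever $|e\cdot\mu_j(0)|\le\eta_0/(2\sqrt{t_0})$ for $j=1,2$. Conclude with the spherical cap bound $\mathbb P(|e\cdot\mu_j(0)|>sR)\le2e^{-ds^2/2}$. ∎

## Appendix C. The threshold for the exponential schedule

In Appendices C and D we divide lengths by $R$ and temperatures by $R^2$. The equations keep their form, with $h'(x)=\tanh(R^2x+\ell)$. The temperature decreases from $\lambda$ to $R^{-2}$, so $T\le\sigma^2\le\lambda$. Since $\mathbb E[\zeta h']\ge0$, Lemma 1 and comparison with (2.3) give $p,r\in[\sigma,\sigma+1]$.

As $R\to\infty$, the expectations in (3.2) converge to those for $h'=\operatorname{sign}$. The convergence holds with all derivatives, uniformly on compact subsets of $\{p>0,|a|<1\}$, because derivatives can be placed on the Gaussian density.

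### C.1 Two invariant regions

Let $x_\pm=m\pm pa$ be the coordinates of the two means along $e$, and let $s=p\sqrt{1-a^2}=\sqrt{e^\top\Sigma e}$.

**Lemma 6.** *There is an absolute $\lambda_1>0$ such that, for large $R$, the set $\{x_+\ge\frac12,\ x_-\le-\frac12,\ s\le\frac1{10}\}$ is invariant once $T\le\lambda_1$.*

*Proof.* Let $\omega$ be the least eigenvalue of $\Sigma$. By (A.1), $H\succeq0$ and Lemma 3,
$$\dot\omega\ge-2\omega+2T(1-\gamma M)\ge-2\omega+2c_0T .$$
So $\omega\ge c_0\sigma^2\ge c_0T$. Put $\beta=TM\,e^\top\Sigma^{-1}V$. Then
$$\dot x_\pm=-x_\pm+\mathbb Eh'(x_\pm+s\xi)\pm\beta,\qquad\dot s=-s+\mathbb E[\xi h']+\frac Ts-\frac{\beta V_1}s .$$
We have $|\Sigma^{-1}V|\le\sqrt{\gamma/\omega}$, $|V_1|/s\le\sqrt\gamma$ and $M\le1/(1+\gamma)$. Both terms containing $\beta$ are therefore at most $\sqrt{T/c_0}$ in absolute value.

On the set, for large $R$, $h'(x_\pm+s\xi)$ is within $2\sqrt{\Phi(-4)}+o_R(1)<0.02$ of $\pm1$ in $L^2$. So $\pm\mathbb Eh'(x_\pm+s\xi)\ge0.98$ and $|\mathbb E[\xi h']|\le0.02$. For small $T$, the flow points inward on each face. ∎

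We now fix constants in the following order. Choose $\lambda_0\le\min(\lambda/4,\lambda_1,1/4)$, and then $\bar a\in(0.999,1)$, such that
$$K_0\sqrt{2\lambda_0}<\frac{1-0.999^2}7,\qquad 1-\bar a^2<\frac{\lambda_0\,\Delta(\bar a^2)\,\bar a}{\sqrt\lambda+1}.\tag{C.1}$$
For $\epsilon_1\le1/10$, let
$$\mathcal D=\big\{\sqrt{\lambda_0}\le p\le\sqrt\lambda+1,\ |m|\le\epsilon_1p,\ |a|\le\bar a\big\}.$$

For $h'=\operatorname{sign}$, $m=0$, $a\ge0$ and $y=a/\sqrt{1-a^2}$, we have $\mathbb E[\zeta h']=\mathbb E|\zeta|\ge a$ and
$$pn=2\Phi(y)-1-2y\varphi(y)=2\int_0^yx^2\varphi(x)\,dx\ge\tfrac23\varphi(1)\,a^3 .$$
Note that $\frac23\varphi(1)>\frac17$, and that $n/a^3$ is smooth by (A.5). Taking $\epsilon_1$ small and then $R$ large, we get on $\mathcal D\cap\{a\ge0\}$
$$a^3/7\le pn\le\min(1,Ka^3),\qquad\mathbb E[\zeta h']\ge0.9\ \text{ if }a\ge0.999 .\tag{C.2}$$
The bound $pn\le1$ follows from $|h'|\le1$ and $h''\ge0$.

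Next, (3.2) gives
$$\frac d{dt}\frac mp=-(\Lambda_1+na)\frac mp+\frac{\mathbb Eh'-mH}p .$$
Here $H=\partial_m\mathbb Eh'$, and $\mathbb Eh'$ is odd in $m$ in the limit $R\to\infty$. So the last term is $O(|m|^3)+o_R(1)$, while $na\ge0$. After decreasing $\epsilon_1$ and increasing $R$, the flow points inward on $|m|=\epsilon_1p$ whenever $T\ge\lambda_0$.

Consequently, **a trajectory started in $\mathcal D$ stays there as long as $T\ge\lambda_0$ and $|a|\le\bar a$.** During this time $\Lambda_1,\Lambda_2\asymp1$.

### C.2 The straddling Gaussian

Take $a=0$, $T=\lambda$ and $h'=\operatorname{sign}$. The line $m=0$ is invariant, and on it $\dot p=-p+\lambda/p+\sqrt{2/\pi}$. The trajectory from $(0,\sqrt\lambda)$ converges to $(0,P)$, where
$$P=\frac{1+\sqrt{1+2\pi\lambda}}{\sqrt{2\pi}} .$$
The Jacobian there is $\operatorname{diag}(-\lambda/P^2,\,-1-\lambda/P^2)$.

For large $R$ there is therefore a unique nearby equilibrium $(m_0,p_0)$. It is exponentially stable and attracts the trajectory from $(0,\sqrt\lambda)$. Moreover $\chi\to\lambda/P^2\in(0,1)$, which gives (3.3).

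From now on $R$ is fixed, with $R^{-2}<\lambda_0$, and constants may depend on $R,w_*,\lambda$. Initially, $\sqrt d\,V_1$ is asymptotically $\mathcal N(0,1/2)$, while $m\to0$ and $|V|^2\to1/2$ in probability. Up to an event of arbitrarily small probability and a relabeling of the components, we may thus assume
$$a(0)\asymp d^{-1/2},\qquad m(0)=o(1),\qquad b(0)^2=\frac{1+o(1)}{1+2\lambda},\qquad\rho(0)=a(0)b(0).$$

### C.3 The waiting time

Fix $\nu<\nu'<3\vartheta<3/2$ and put $\eta=d^{-\vartheta}$. Let $t_1$ be the first time at which $|a|+|\rho|=\eta$. For a small constant $\delta>0$, let $t_2=\min(t_1,\delta t_0,d^{\nu'})$.

On $[0,t_2]$, the vector field of $(m,p)$ differs by $O(\eta^2+t/t_0)$ from its value at $a=0$, $T=\lambda$. Exponential stability and the formula for $r$ give
$$\Lambda_1/\Lambda_2=r^2/p^2=\chi+O(e^{-ct}+t/t_0+\eta^2).\tag{C.3}$$

On this interval $n=O(\eta^3)$, $\tilde a=O(\eta)$ and $\tilde b^2=G+O(\eta^2)$. So (A.4) reads $\dot G=-2\Lambda_2\Delta G+O(\eta^2\Delta+\eta^4)$. Let $\kappa=(\vartheta-\nu'/3)/2>0$. As long as $G\ge d^\kappa\eta$, Lemma 3 turns this into
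$$\dot G=-2\Lambda_2\Delta G\,\big(1+O(d^{-\kappa})\big).$$
Hence $G$ decreases and $G\asymp(1+t)^{-1/3}$. Since $t\le d^{\nu'}$, the condition $G\ge d^\kappa\eta$ holds throughout.

In particular $\Delta\asymp1/(1+t)$ and $|\tilde b|\le1-c$. With (C.3),
$$\int_0^t\Lambda_1\Delta\,ds=\frac\chi2\log\frac{G(0)}{G(t)}+O(1)=\frac\chi6\log(1+t)+O(1).\tag{C.4}$$

Let $A_\pm=a\pm|\rho|$. Both are initially positive and of order $d^{-1/2}$. While $A_->0$, we have $\frac d{dt}|\rho|\le-\Lambda_1|\rho|+n|\tilde b|$. Combining this with (3.2) and (C.2),
$$\dot A_+\le-\Lambda_1\Delta A_++KA_+^3,$$
$$\dot A_-\ge-\Lambda_1\Delta A_-+n(1-a^2-|\tilde b|)\ge-\Lambda_1\Delta A_-+cA_-^3 .$$
So $A_-$ stays positive. Put $w_\pm=A_\pm\exp\int_0^t\Lambda_1\Delta$. Integrating with (C.4) and $1-\chi/3=1/\nu$, we obtain on $[0,t_2]$
$$w_+^{-2}\ge cd-K(1+t)^{1/\nu},\qquad0<w_-^{-2}\le Kd-c\,t^{1/\nu}.$$
The second inequality gives $t_2\le Kd^\nu$. The first gives, for some $c'>0$,
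$$A_+\le Kd^{-1/2}(1+t)^{-\chi/6}=o(\eta)\qquad\text{for }t\le\min(t_2,c'd^\nu).\tag{C.5}$$

*Proof of Theorem 2(1).* If $t_0=o(d^\nu)$, then (C.5) shows that $t_2=\delta t_0$. At that time, $t_0A_+^2\le Kt_0^{1/\nu}/d\to0$. Also $\Psi\le\Psi(0)$, since $G$ has decreased. Lemma 5 applies. ∎

### C.4 Recovery of both modes

Assume $t_0/d^\nu\to\infty$. Then the bounds above give $t_2=t_1\asymp d^\nu$.

*Step 1: $a$ reaches a constant.* Put $B=d^{-1/6}$. On $[t_1/2,t_1]$ we have $|b|\le\sqrt G\le Kd^{-\nu/6}=o(B)$. The equation $\dot\rho=-(\Lambda_1+\Lambda_2+na)\rho+nb$ then gives $\rho(t_1)=o(B\eta^3)$. So at time $t_1$ the state lies strictly inside the region
$$\eta/2\le a\le a_*,\qquad|b|\le B,\qquad|\rho|\le K_2Ba^3,$$
where $K_2$ is a large constant and $a_*$ is a small constant chosen afterwards.

In this region $\Delta\le K(a^6+1/d)$, $1/d=o(a^2)$ and $\rho\tilde b=o(a^3)$. So $\dot a\ge ca^3$. On the face $|\rho|=K_2Ba^3$,
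$$\frac d{dt}|\rho|\le(K-cK_2)Ba^3<0 .$$
Finally, $\frac d{dt}|b|\le KK_2Ba^4\le KK_2B\,a\dot a$, so $|b|\le o(B)+KK_2Ba_*^2<B$.

The trajectory therefore exits through $a=a_*$, at a time $t_3\le t_1+K\eta^{-2}=o(t_0)$. At that time $b$ and $\rho$ are $o(1)$.

*Step 2: the split survives cooling to $\lambda_0$.* At $b=\rho=0$,
$$p\dot a=pn(1-a^2)-\frac Tp\,\Delta(a^2)\,a\ \ge\ \tfrac17a^3(1-a^2)-K_0\sqrt T\,a^7 .$$
Let $\lambda_0\le T\le\lambda$. By (C.1) and (C.2), $\dot a$ is positive at $a=a_*$ if $a_*$ is small, and negative at $a=\bar a$. If $T\le2\lambda_0$, it is positive on all of $[a_*,0.999]$. These strict inequalities persist when $|b|+|\rho|\le\epsilon_2$, for a small constant $\epsilon_2$.

As long as $|b|+|\rho|\le\epsilon_2$ and $T\ge\lambda_0$, we thus have $a\in[a_*,\bar a]$. The planar state stays in a fixed compact set of nondegenerate mixtures. On this set,
$$\Gamma=\Lambda_2(1-\Delta)\tilde a/n$$
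is a smooth positive function of the state and of $T$. Let $Q=b^2+\Gamma\rho^2$. The cross terms in $\dot Q$ cancel, leaving
$$\dot Q=-2\Lambda_2\Delta b^2-2\Gamma(\Lambda_1+\Lambda_2+na)\rho^2+\dot\Gamma\rho^2\le(-c+K|\dot\Gamma|)Q\le K\dot\Gamma^2Q .$$

The planar dynamics is a gradient flow. So the derivative of its free energy equals $\dot T\,\mathbb E_q\log q$ minus its squared speed. Free energy and entropy are bounded on the compact set, and $T$ is monotone. The squared speed therefore has integral at most $K$, and so does $\dot T^2$.

Hence $\int\dot\Gamma^2dt\le K$, uniformly in $d$ and $t_0$. It follows that $Q\le KQ(t_3)=o(1)$. So the condition $|b|+|\rho|\le\epsilon_2$ holds until $T=\lambda_0$.

*Step 3: conclusion.* The period during which $\lambda_0\le T\le2\lambda_0$ starts after $t_3$ and has length of order $t_0\to\infty$. Within bounded time, $a$ exceeds $0.999$ and stays above it. By (C.2), $\dot p\ge0.9-p$ from then on.

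At the end of the period, $0.8\le p\le\sigma+1\le2$. Hence $\pm x_\pm\ge0.8(0.999-\epsilon_1)>1/2$ and $s\le2\sqrt{1-0.999^2}<1/10$. Lemma 6 proves Theorem 2(2). ∎

## Appendix D. The isotropic student

We prove Proposition 2 in the units of Appendix C. Let $u=V_1$, $z=|V_2|$ and $x_\pm=m\pm u$. As before, we may assume $u(0)\asymp d^{-1/2}$ and $m(0)=o(1)$. Put $g(x)=\mathbb Eh'(x+\sigma\xi)$ and $\theta=T/\sigma^2$. By (2.3), $1-O(1/t_0)\le\theta\le1$. The equations are
$$\dot x_\pm=-x_\pm+g(x_\pm)\pm\theta Mu,\qquad\dot u=(\theta M-1+\bar H)u,\qquad\dot z=(\theta M-1)z,$$
where $\bar H=(g(x_+)-g(x_-))/(2u)>0$.

With $\gamma=(u^2+z^2)/\sigma^2$, Lemma 3 gives $1-K\gamma\le M\le1/(1+\gamma)$. It follows that $|m|\le1$, $z\le1$ and $0<u\le1+\sqrt\lambda$.

*Splitting.* Since $\lambda\ge1$, the period during which $\sigma\ge0.9$ lasts at least a fixed fraction of $t_0$. There $g'\le\sqrt{2/\pi}/\sigma<0.9$, and $g$ is odd about $-\ell/R^2$. Hence $|m|\le9\ell/R^2+o(1)$. Also $\bar H\ge c_1$, where $c_1$ depends only on $\lambda$.

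We have $\frac d{dt}\log(u/z)=\bar H$ and $\frac d{dt}\log u\ge-1$. So after time $O(\log d)$, $u\ge d^{-O(1)}$ and $z\le u$, and the latter persists forever. Then $\dot u\ge c_1u/2$ whenever $u\le u_*$, for some $u_*=u_*(\lambda)>0$. If $t_0\ge K\log d$ with $K$ large, $u$ reaches $u_*$ within this period. For large $R$, the state then lies in
$$\mathcal R=\big\{\pm x_\pm\ge x_*,\ \ \tfrac12\le x_+/|x_-|\le2\big\},$$
for any constant $x_*\le u_*/2$.

*Cooling.* Write
$$\frac d{dt}\log|x_\pm|=-1+\frac{g(x_\pm)}{x_\pm}+\frac{\theta Mu}{|x_\pm|}.\tag{D.1}$$
For $0.05\le\sigma\le\sqrt\lambda$, the function $g$ converges uniformly to $2\Phi(x/\sigma)-1$ as $R\to\infty$. For this limit, $g(x)/x$ is even, positive and strictly decreasing in $|x|$.

When the ratio $x_+/|x_-|$ equals $2$ or $1/2$, the larger of $|x_\pm|$ therefore has the smaller logarithmic derivative. When the smaller one equals $x_*$, we have $u\ge x_*$ and $\gamma\le Kx_*^2$. Its logarithmic derivative is then positive if $x_*=x_*(\lambda)$ is small. Both inequalities are strict on compact sets. So, for large $R$, $\mathcal R$ is invariant while $\sigma\ge0.05$.

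For large $R$, the period during which $0.05\le\sigma\le0.1$ ends before $t_0$ and has length of order $t_0$. In this period, (D.1) is at least $1/2$ whenever $|x_\pm|\le0.6$. So both $|x_\pm|$ exceed $1/2$ by its end. Afterwards $\sigma\le0.1$, so $\pm g(\pm1/2)\ge0.98$, and the term $\pm\theta Mu$ points outward. Hence $\pm x_\pm\ge1/2$ at all later times. ∎
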